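# Higher-order sufficient conditions for strict efficient solutions and the geometry of the constraint cone

Claude

*Autonomous unpublished manuscript*

**Abstract** A multiplier rule of Anh, stated through the $m$th-order Studniarski epiderivative of stable maps, guarantees local strict efficiency of order $m$ in finite-dimensional set-valued optimization. We determine the ordered normed spaces in which this rule remains true, assuming that the cones are closed, convex, pointed and solid and that the constraint space is complete. The rule is valid exactly when the decision space is finite-dimensional and the constraint cone satisfies a Fatou-type inequality. All such cones in a Banach space satisfy this inequality if and only if the space is reflexive. In a separable Banach space, a given cone satisfies it if and only if a weak\* compact base of the dual cone is the norm-closed convex hull of its weak\* denting points. For every cone that violates it and every finite-dimensional decision space, we construct a problem with single-valued $C^{m-1,1}$ data in which the rule accepts a point that is not even locally weakly efficient.

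**Keywords** Higher-order Studniarski epiderivative · Strict efficient solution · Multiplier rule · Ordered Banach space · Reflexivity · Denting point

**Mathematics Subject Classification** 46B10 · 46B40 · 49J53 · 90C46

## 1 Introduction

Strict solutions of order $m$ are those at which the objective deteriorates at least as fast as the $m$th power of the distance. Studniarski [23] characterized them for scalar problems by higher-order directional derivatives. The notion was extended to vector problems in [15] and to set-valued problems in [8]. Optimality conditions through derivatives of Studniarski type were given for set-valued problems in [2].

In [3], Anh introduced an $m$th-order version $ED^m$ of the contingent epiderivative of Jahn and Rauh [13]. He applied it to the minimization of $F:X\to2^Y$ under the constraint $G(x)\cap(-D)\ne\emptyset$, where $G:X\to2^Z$ and $D\subseteq Z$ is a cone. Theorem 4.2 of [3] derives local strict efficiency of order $m$ from the stability of $(F,G)$ and the existence of nonnegative, complementary multipliers with

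$$\langle (c^*,d^*),ED^m(F,G)(x_0,(y_0,z_0))(u)\rangle>0\qquad(u\neq0).$$

It assumes that $X$, $Y$ and $Z$ are finite-dimensional. The assumption on $Z$ excludes semi-infinite and state constraints, so one would like to know how far it can be relaxed.

The difficulty is that bounded difference quotients need not have norm cluster points. Two remedies are known in the theory of contingent epiderivatives. One is to assume directional compactness, see [4,21]. The other is to define the epiderivative by weak limits in a reflexive space, see [20]. The first adds a hypothesis on the maps, and the second changes the derivative. For optimality conditions based on subdifferentials, coderivatives or radial derivatives, see [7,12,24].

In this paper, we keep the derivative and the hypotheses on the maps from [3] and characterize the spaces and cones for which the rule is true. We know of no earlier characterization of this kind, even for $m=1$. For closed pointed convex cones with nonempty interior and a Banach space $Z$, the rule is valid if and only if $\dim X<\infty$ and $D$ has a property that we call faithfulness. The objective space, its cone and the order $m$ play no role. We then show the following.

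- In a reflexive space every such cone is faithful, although the difference quotients may have no norm cluster point.
- In a nonreflexive space every such cone has arbitrarily small perturbations that are not faithful.
- In a separable space, faithfulness is equivalent to a condition on the denting points of a base of $D^*$. A faithful normal cone exists there if and only if $Z^*$ is separable.
- The positive cone of $C(T)$, with $T$ compact Hausdorff, is faithful if and only if every nonempty zero set in $T$ has an interior point. Thus the rule fails in $C[0,1]$ and $\ell_\infty$, but holds in $\ell_\infty/c_0$.

The main step is necessity. Complementarity forces the multiplier of a counterexample to lie in an exposed face of $D^*$, and feasibility requires control of the difference quotients on that whole face. We move an arbitrary failure of faithfulness onto such a face by combining Mazur's differentiability theorem with Simons' inequality [22]. Our use of the latter follows the theory of boundaries of convex sets, see [9,10]. The geometric criterion is modelled on the comparison of the ball topology with the weak topology by Godefroy and Kalton [11].

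Section 2 fixes the notation and states the classical theorems that we use. Section 3 studies faithful cones and their relation to Studniarski epiderivatives. Section 4 contains the optimality conditions, the counterexamples and a comparison with [3].

## 2 Preliminaries

All spaces are real and nonzero. Throughout, $X$ and $Y$ are normed spaces, $Z$ is a Banach space and $m\ge1$ is an integer. We write $B_X(x,r)$ for the closed ball with center $x$ and radius $r$.

An *ordering cone* is a closed pointed convex cone with nonempty interior. We fix ordering cones $C\subseteq Y$ and $D\subseteq Z$, with dual cones $C^*$ and $D^*$. For $v,w\in Z$, the notation $v\le w$ means $w-v\in D$. The cone $D$ is *normal* if there is $\rho>0$ such that $0\le v\le w$ implies $\|v\|\le\rho\|w\|$. Cones with a bounded base are normal. Every Banach space has an ordering cone: write it as $\mathbb R\times Z_1$ and take the Lorentz cone $\{(t,\xi)\mid t\ge\|\xi\|\}$.

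For $H:X\to2^Z$, put $\operatorname{dom}H:=\{x\mid H(x)\neq\emptyset\}$ and $\operatorname{epi}H:=\{(x,z)\mid z\in H(x)+D\}$.

**Definition 2.1** ([3]) Let $H:X\to2^Z$ and $z_0\in H(x_0)$.

(i) The set $S^m_{\operatorname{epi}H}(x_0,z_0)$ consists of all $(u,w)$ for which there are $t_n\to0^+$ and $(u_n,w_n)\to(u,w)$ with
$$z_0+t_n^mw_n\in H(x_0+t_nu_n)+D.$$

(ii) If this set is the epigraph of a single-valued map from a subset of $X$ into $Z$, that map is the *$m$th-order Studniarski epiderivative* $ED^mH(x_0,z_0)$.

(iii) The map $H$ is *stable of order $m$* at $(x_0,z_0)$ if there is $\lambda>0$ such that $H(x)\subseteq B_Z(z_0,\lambda\|x-x_0\|^m)$ for all $x\ne x_0$ near $x_0$.

The same definitions apply to $(F,G)(x):=F(x)\times G(x)$, with the cone $C\times D$.

Fix $e\in\operatorname{int}D$ and set
$$K:=\{k\in D^*\mid\langle k,e\rangle=1\}.$$
This is a nonempty weak\* compact convex base of $D^*$. We regard $w\in Z$ as the affine weak\* continuous function $w(k):=\langle k,w\rangle$ on $K$. Then $e$ is the constant $1$. Moreover, $w\in D$ if and only if $w\ge0$ on $K$, and $w\in\operatorname{int}D$ if and only if $w>0$ on $K$. For $z\in D$, put
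$$K_z:=\{k\in K\mid z(k)=0\}.$$

**Definition 2.2** A *slice* of $K$ is a nonempty set $\{k\in K\mid h(k)<\alpha\}$, where $h\in Z$ and $\alpha\in\mathbb R$. A point of $K$ is *weak\* denting* if it lies in slices of arbitrarily small norm diameter. The set of these points is denoted by $\operatorname{dent}K$.

We need the following classical results.

**Lemma 2.1**

(i) (Simons [22]) *Let $(\varphi_n)$ be a uniformly bounded sequence of real functions on a set $W$. Suppose that $\sum\lambda_n\varphi_n$ attains its supremum on $W$ whenever $\lambda_n\ge0$ and $\sum\lambda_n=1$. Then*
$$\sup_W\limsup_n\varphi_n\ge\inf\Big\{\sup_W\varphi\ \Big|\ \varphi\in\operatorname{conv}\{\varphi_n\}\Big\}.$$

(ii) (Mazur, see [18]) *A continuous convex function on a separable Banach space has a unique subgradient at each point of a dense set.*

(iii) (Lindenstrauss and Troyanski, see [5]) *A weakly compact convex subset of a Banach space is the norm-closed convex hull of its strongly exposed points.*

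(iv) (James [14]) *A nonreflexive Banach space admits bounded sequences of vectors $\xi_n$ and functionals $f_j$ such that $\langle f_j,\xi_n\rangle\ge1$ for $j\le n$ and $\langle f_j,\xi_n\rangle=0$ for $j>n$.*

(v) (See [6, Chap. II]) *If $Z^*$ is separable, it has an equivalent weak\* lower semicontinuous norm $|\cdot|$ such that $\frac12|f|^2+\frac12|g_n|^2-|\frac12(f+g_n)|^2\to0$ implies $|g_n-f|\to0$.*

(vi) (Krein, see [1]) *If $D$ is normal, then $Z^*=D^*-D^*$.*

Distances in $Z^*$ are always taken in the norm.

**Lemma 2.2** *There is $\kappa>0$ with the following property. If $P,Q\subseteq K$ are nonempty, convex and weak\* compact, and $\operatorname{dist}(P,Q)>\delta>0$, then some $w\in Z$ satisfies $w\le0$ on $P$, $w\ge1$ on $Q$, and $\|w\|\le\kappa/\delta$.*

*Proof* Separate the disjoint weak\* compact convex sets $P+B_{Z^*}(0,\delta)$ and $Q$. This gives $h\in Z$ with $\|h\|=1$ and $\max_Ph+\delta<\min_Qh$. Take $w:=(h-(\max_Ph)e)/\delta$ and $\kappa:=1+\|e\|\sup_{k\in K}\|k\|$. □

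## 3 Faithful cones and Studniarski epiderivatives

**Definition 3.1** (i) Let $b\in Z$ and let $(w_n)$ be a bounded sequence in $Z$. We write $b\prec(w_n)$ if $b\le w$ for every $w\in Z$ such that $w_n\le w$ for infinitely many $n$.

(ii) The cone $D$ is *faithful* if $b\prec(w_n)$ implies
$$\langle d^*,b\rangle\le\liminf_n\langle d^*,w_n\rangle\quad\text{for all }d^*\in D^*.\tag{1}$$

(iii) An *obstruction* for $D$ consists of a point $z\in D$ with $K_z\ne\emptyset$ and a bounded sequence $(w_n)$ such that $e\prec(w_n)$ and $w_n\le-1$ on $K_z$ for all $n$.

**Remark 3.1** (i) Faithfulness does not involve the choice of $e$. The relation $b\prec(w_n)$ passes to subsequences, and it implies $\alpha b+h\prec(\alpha w_n+h)$ for $\alpha>0$ and $h\in Z$.

(ii) If $b\prec(w_n)$, $n_i\to\infty$ and $w_{n_i}\le a_i\to a$, then $b\le a$. Indeed, for every $\varepsilon>0$ we eventually have $a_i\le a+\varepsilon e$, so $b\le a+\varepsilon e$.

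(iii) For a Lorentz cone, $(0,\xi)\prec((0,\xi_n))$ says that every closed ball containing infinitely many $\xi_n$ contains $\xi$. This is convergence in the ball topology of [11].

**Lemma 3.1** *Let $b\in Z$ and let $(w_n)$ be bounded.*

(i) *If $\liminf_nw_n(k)\ge b(k)$ on a weak\* dense subset of $K$, then $b\prec(w_n)$.*

(ii) *If $b\prec(w_n)$, then $\liminf_n\sup_V(w_n-b)\ge0$ for every slice $V$.*

*Proof* (i) If $w_n\le w$ infinitely often, then $w\ge b$ on the dense subset, hence on $K$.

(ii) Suppose that, for some $\varepsilon>0$, we have $w_n-b\le-\varepsilon$ on $V=\{h<\alpha\}$ for infinitely many $n$. Subtracting a multiple of $e$ from $h$, we may assume that $\min_Kh=0$. Then $\alpha>0$.

For large $R$, the element $w:=b-\varepsilon e+Rh$ dominates all these $w_n$. On $V$ this follows from $h\ge0$. On $K\setminus V$ it follows from $h\ge\alpha$ and the boundedness of $(w_n)$. But $w<b$ at a zero of $h$, which contradicts $b\prec(w_n)$. □

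The first half of the next proof is a variant of the boundary arguments in [9,10].

**Lemma 3.2** *Suppose that $D$ has no obstruction. Let $P$ be the union of an increasing sequence of weak\* compact convex sets $P_n\subseteq K$. If $P$ is weak\* dense in $K$, then it is norm dense in $K$.*

*Proof* We may assume that all $P_n$ are nonempty. Suppose that $\operatorname{dist}(k_0,P)>0$ for some $k_0\in K$. By Lemma 2.2, there are $M>0$ and $h_n\in Z$ with
$$\|h_n\|\le M,\qquad h_n\le0\text{ on }P_n,\qquad h_n(k_0)\ge1.$$
Put $W:=\{k\in K\mid\operatorname{dist}(k,P)<1/(2M)\}$. Then $\limsup_nh_n\le1/2$ on $W$.

Assume that every $h\in Z$ attains its maximum over $K$ at a point of $W$. Since $Z$ is complete, it contains all infinite convex combinations of the $h_n$, so Lemma 2.1(i) applies. Each $h\in\operatorname{conv}\{h_n\}$ satisfies $\sup_Wh=\max_Kh\ge h(k_0)\ge1$. We obtain $1/2\ge1$, which is absurd.

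Hence some $h\in Z$ has no maximizer in $W$. For $z:=(\max_Kh)e-h\in D$, we get
$$K_z\ne\emptyset,\qquad\operatorname{dist}(K_z,P)\ge1/(2M).$$
Apply Lemma 2.2 to $K_z$ and $P_n$, and replace the resulting element $w$ by $2w-e$. This gives a bounded sequence $(w_n)$ with $w_n\le-1$ on $K_z$ and $w_n\ge1$ on $P_n$. By Lemma 3.1(i), $e\prec(w_n)$. We have found an obstruction, a contradiction. □

**Proposition 3.1** *The cone $D$ is faithful if and only if it has no obstruction.*

*Proof* An obstruction violates (1) with $b=e$ and any $d^*\in K_z$.

Conversely, suppose that there is no obstruction. By translation, it suffices to take $0\prec(v_n)$ and prove that the set
$$\Lambda:=\{k\in K\mid\liminf_nv_n(k)\ge0\}\tag{2}$$
equals $K$. This set is convex. We first show that it meets every slice $V=\{h<\alpha\}$.

Let $Z_0$ be the closed linear span of $e$, $h$ and all $v_n$. The function $\sigma(g):=\max_Kg$ is continuous and convex on the separable space $Z_0$. If $g$ is sufficiently close to $-h$, then all its maximizers on $K$ lie in $V$. By Lemma 2.1(ii), we can choose such a $g\in Z_0$ at which $\sigma$ has a unique subgradient.

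Put $z:=\sigma(g)e-g\in D$. Then $\emptyset\ne K_z\subseteq V$. The restriction to $Z_0$ of each $k\in K_z$ is a subgradient of $\sigma$ at $g$. Therefore each $v_n$ has a constant value $\beta_n$ on $K_z$.

Suppose that $\beta_n\le-\varepsilon<0$ along a subsequence. By Remark 3.1(i), the point $z$ and the corresponding elements $e+(2/\varepsilon)v_n$ then form an obstruction. Consequently $\liminf_n\beta_n\ge0$, and $K_z\subseteq\Lambda\cap V$.

By the separation theorem, a convex subset of $K$ that meets every slice is weak\* dense. So $\Lambda$ is weak\* dense. For $\varepsilon>0$, it is contained in the increasing union of the weak\* compact convex sets
$$P_N:=\{k\in K\mid v_n(k)\ge-\varepsilon\text{ for all }n\ge N\}.$$
By Lemma 3.2, this union is norm dense in $K$. Since $(v_n)$ is bounded, the function $k\mapsto\liminf_nv_n(k)$ is norm continuous. It is therefore at least $-\varepsilon$ on $K$. Letting $\varepsilon\to0^+$ gives $\Lambda=K$. □

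In particular, the conclusion of Lemma 3.2 holds for every faithful cone. This leads to a geometric criterion.

**Proposition 3.2** *If $K$ is the norm-closed convex hull of $\operatorname{dent}K$, then $D$ is faithful. Conversely, if $Z$ is separable and $D$ is faithful, then $K$ is norm separable and is the norm-closed convex hull of $\operatorname{dent}K$.*

*Proof* Let $0\prec(v_n)$ and $\|v_n\|\le M$. If $k$ lies in a slice $V$ of diameter at most $\varepsilon$, then $v_n(k)\ge\sup_Vv_n-M\varepsilon$. By Lemma 3.1(ii), the set $\Lambda$ in (2) contains $\operatorname{dent}K$. As $\Lambda$ is convex and norm closed, the first assertion follows.

Now let $Z$ be separable and $D$ faithful. Then $K$ is compact and metrizable in the weak\* topology. Let $\Sigma\subseteq K$ have a weak\* dense convex hull. Choose a weak\* dense sequence in $\Sigma$, and let $P_n$ be the convex hull of its first $n$ terms. By Lemma 3.2, $\bigcup P_n$ is norm dense in $K$. Taking $\Sigma=K$ shows that $K$ is norm separable.

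It remains to show that we may take $\Sigma=\operatorname{dent}K$. This fact is classical, cf. [17], and we include the Baire category argument.

Let $(k_j)$ be norm dense in $K$. For $\varepsilon>0$, put
$$Q_j:=K\cap B_{Z^*}(k_j,\varepsilon),\qquad\Gamma_j:=\{g\in Z\mid\max_Kg=\max_{Q_j}g\}.$$
The closed sets $\Gamma_j$ cover $Z$, so $O_\varepsilon:=\bigcup_j\operatorname{int}\Gamma_j$ is open and dense. Suppose that $B_Z(g,r)\subseteq\Gamma_j$ and that $k\in K$ satisfies $g(k)>\max_Kg-\varepsilon r$. For $\|v\|\le r$,
$$v(k)\le\max_{Q_j}(g+v)-\max_Kg+\varepsilon r\le v(k_j)+2\varepsilon r.$$
Thus $\|k-k_j\|\le2\varepsilon$. Hence the maximizers of $g$ lie in a slice of diameter at most $4\varepsilon$.

It follows that, for $g$ in the dense set $\bigcap_iO_{1/i}$, every maximizer of $g$ is weak\* denting. So $\sup_{\operatorname{dent}K}g=\max_Kg$ for a dense set of $g$, and by continuity for all $g\in Z$. By separation, $\operatorname{conv}(\operatorname{dent}K)$ is weak\* dense in $K$. □

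**Example 3.1** For the Lorentz cone in $\mathbb R\times Z_1$ and $e=(1,0)$, the set $K$ is a copy of the unit ball of $Z_1^*$.

If $Z_1=c_0$, the signed coordinate functionals $\pm\delta_j$ are weak\* denting, and their convex hull is norm dense in the ball. The cone is faithful.

If $Z_1=c$ with the supremum norm, the union of the sets $\operatorname{conv}\{\pm\delta_j\mid j\le n\}$ is weak\* dense in the ball. Its distance from the limit functional is $1$. The cone is not faithful, although $c$ and $c_0$ are isomorphic.

We next examine how faithfulness depends on the space. An *$\varepsilon$-perturbation* of $D$ is an ordering cone $D'$ with a bounded base such that
$$D'\subseteq D,\qquad w+\varepsilon\|w\|e\in D'\quad\text{for all }w\in D.$$

**Proposition 3.3**

(i) *If $Z$ is reflexive, then $D$ is faithful.*

(ii) *If $Z$ is not reflexive, then $D$ has a nonfaithful $\varepsilon$-perturbation for every $\varepsilon>0$.*

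(iii) *If $Z^*$ is separable, then $D$ has a faithful $\varepsilon$-perturbation for every $\varepsilon>0$.*

(iv) *If $Z$ is separable and $D$ is normal and faithful, then $Z^*$ is separable.*

*Proof* (i) The set $K$ is weakly compact, and its strongly exposed points are weak\* denting because $Z^{**}=Z$. Apply Lemma 2.1(iii) and Proposition 3.2.

Parts (ii) and (iii) use a common construction. Let $B_\perp$ be the closed unit ball of $e^\perp:=\{f\in Z^*\mid\langle f,e\rangle=0\}$. Let $K'$ be a weak\* compact convex set with
$$K\subseteq K'\subseteq K+\varepsilon B_\perp,\tag{3}$$
and suppose that $K'$ has a norm interior point $k'$ relative to the hyperplane $\{k\mid\langle k,e\rangle=1\}$. Put
$$D':=\{w\in Z\mid\langle k,w\rangle\ge0\text{ for all }k\in K'\}.$$
By (3), $D'\subseteq D$, $e\in\operatorname{int}D'$, and $w+\varepsilon\|w\|e\in D'$ for $w\in D$. The point $k'$ is interior to $(D')^*$, so $\langle k',w\rangle\ge\rho\|w\|$ on $D'$ for some $\rho>0$. Hence $D'$ has a bounded base and is an $\varepsilon$-perturbation of $D$. By separation, the base of $(D')^*$ determined by $e$ is exactly $K'$.

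(ii) Apply Lemma 2.1(iv) to $Z/\mathbb Re$ and rescale. We obtain a bounded sequence $(\xi_n)$ in $Z$ and $f_j\in\frac\varepsilon2B_\perp$ with $\langle f_j,\xi_n\rangle\ge1$ for $j\le n$ and $\langle f_j,\xi_n\rangle=0$ for $j>n$. Let $f_\infty\in Z^*$ and $\xi\in Z^{**}$ be weak\* cluster points of these sequences. Then $\xi(f_j)\ge1$ for all $j$. Also $\langle f_\infty,\xi_n\rangle=0$ for all $n$, so $\xi(f_\infty)=0$.

Let $L$ be the weak\* closed convex hull of $\{f_j\}$, and put
$$K^0:=K+\tfrac\varepsilon2B_\perp,\qquad K':=K^0+L,\qquad P_n:=K^0+\operatorname{conv}\{f_1,\dots,f_n\}.$$
The set $K'$ has a relative interior point. It satisfies (3), since $k=(k-f_1)+f_1$ for $k\in K$. The union $P:=\bigcup P_n$ is weak\* dense in $K'$. However,
$$\inf_P\xi\ge\inf_{K^0}\xi+1,\qquad\inf_{K'}\xi\le\inf_{K^0}\xi,$$
so $P$ is not norm dense in $K'$. By Lemma 3.2 and Proposition 3.1, $D'$ is not faithful.

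(iii) If $\dim Z=1$, take $D'=D$. Otherwise, fix $k_0\in K$, and let $p$ be the Minkowski functional of $K-k_0+\varepsilon B_\perp$ on $e^\perp$. It is sublinear, norm continuous and weak\* lower semicontinuous. Since $K$ is bounded, $\sup_{K-k_0}p<1$. With the norm of Lemma 2.1(v), set
$$q:=(p^2+\delta|\cdot|^2)^{1/2},\qquad Q:=\{f\in e^\perp\mid q(f)\le1\},\qquad K':=k_0+Q.$$
For small $\delta>0$, the set $K'$ has all the properties required above.

Let $q(f)=1$ and $0<\eta<1$. Separation gives a slice $V$ of $Q$ that contains $f$ and misses $(1-\eta)Q$. For $g\in V$, the midpoint of $f$ and $g$ belongs to $V$. Since $p^2$ is convex,
$$\delta\left(\tfrac12|f|^2+\tfrac12|g|^2-\left|\tfrac{f+g}2\right|^2\right)\le\tfrac12q(f)^2+\tfrac12q(g)^2-q\left(\tfrac{f+g}2\right)^2\le2\eta.$$
By Lemma 2.1(v), the diameter of $V$ tends to $0$ with $\eta$. Thus all points with $q=1$ are weak\* denting in $Q$. Their convex hull is $Q$, so $D'$ is faithful by Proposition 3.2.

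(iv) By Proposition 3.2, $K$ is norm separable. By Lemma 2.1(vi), it spans $Z^*$. □

For spaces of continuous functions, no separability is needed. Recall that a zero set is the set of zeros of a continuous real function.

**Proposition 3.4** *Let $T$ be a nonempty compact Hausdorff space. The cone of nonnegative functions in $C(T)$ is faithful if and only if every nonempty zero set in $T$ has nonempty interior.*

*Proof* Take $e=1$, so that $K$ consists of the Radon probability measures on $T$.

Suppose that $z\ge0$ has a nonempty zero set $N$ with empty interior. Put $w_n:=\min\{1,nz\}$. A continuous function that dominates infinitely many $w_n$ is at least $1$ on the dense set $T\setminus N$. Hence $e\prec(w_n)$, and (1) fails for the Dirac measure at a point of $N$.

Conversely, let $(z,(w_n))$ be an obstruction. Then the zero set $N$ of $z$ is nonempty, and $w_n\le-1$ on $N$. Suppose that $N$ has an interior point $s$. Urysohn's lemma gives a continuous $w\ge0$ with $w(s)=0$ and $w=\sup_n\|w_n\|$ outside $\operatorname{int}N$. This function dominates every $w_n$ but does not dominate $e$, a contradiction. So $N$ has empty interior, and Proposition 3.1 completes the proof. □

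**Example 3.2** The positive cones of $C[0,1]$ and $\ell_\infty$ are not faithful: take $z(s)=s$ and $z=(1/j)_j$, respectively.

The positive cone of $\ell_\infty/c_0=C(\beta\mathbb N\setminus\mathbb N)$ is faithful. Indeed, a bounded nonnegative sequence with lower limit $0$ tends to $0$ along an infinite subset of $\mathbb N$. That subset determines a nonempty open set of zeros.

Since $\beta\mathbb N\setminus\mathbb N$ has no isolated points, every slice of the corresponding set $K$ contains two distinct Dirac measures. Thus $\operatorname{dent}K=\emptyset$, and separability cannot be removed from the converse in Proposition 3.2.

We now show that every relation $b\prec(w_n)$ is realized by an epiderivative. A map is of class $C^{m-1,1}$ if it has a Lipschitz derivative of order $m-1$.

**Lemma 3.3** *Let $b\prec(w_n)$ and $0<t_{n+1}\le t_n/8$. There is $H:X\to Z$, with $H(0)=0$ and stable of order $m$ at $(0,0)$, such that*
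$$H(x)=t_n^mw_n\ \text{ if }\|x\|=t_n,\qquad ED^mH(0,0)(u)=\|u\|^mb\ \text{ for all }u\in X.$$
*If $X$ is a finite-dimensional Euclidean space, $H$ can be chosen of class $C^{m-1,1}$ on $X$ and $C^\infty$ on $X\setminus\{0\}$.*

*Proof* Choose a smooth $\theta:\mathbb R\to[0,1]$ with support in $(1/2,2)$ and $\theta(1)=1$. For $s>0$ and $x\ne0$, put
$$\gamma(s):=b+\sum_n\theta(s/t_n)(w_n-b),\qquad H(x):=\|x\|^m\gamma(\|x\|).$$
The terms of the sum have disjoint supports. Hence $\gamma$ is bounded, $\gamma(t_n)=w_n$, and $\gamma(2t_n)=b$. In particular, $H$ is stable.

Let $(u,a)\in S^m_{\operatorname{epi}H}(0,0)$. There are $\tau_i\to0^+$ and $(u_i,a_i)\to(u,a)$ with $\tau_i^{-m}H(\tau_iu_i)\le a_i$. If $u=0$, the left side tends to $0$, so $a\ge0$. If $u\ne0$, then for large $i$ we can write
$$\gamma(\tau_i\|u_i\|)=b+\mu_i(w_{n_i}-b)\le a_i':=a_i/\|u_i\|^m,\qquad\mu_i\in[0,1].$$
Here $a_i'\to a':=a/\|u\|^m$, and we may assume that $\mu_i\to\mu$.

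If $\mu=0$, then $b\le a'$. If $\mu>0$, then $n_i\to\infty$ and $w_{n_i}\le b+(a_i'-b)/\mu_i$. Remark 3.1(ii) again gives $b\le a'$. Thus $a\ge\|u\|^mb$ in all cases.

Conversely, let $a\ge\|u\|^mb$. For $u\ne0$, the choice $\tau_n:=2t_n/\|u\|$ gives $\tau_n^{-m}H(\tau_nu)=\|u\|^mb$. Hence $(u,a)\in S^m_{\operatorname{epi}H}(0,0)$. For $u=0$ this inclusion is immediate. This proves the formula for the epiderivative.

In the Euclidean case, $\psi(x):=\|x\|^m\theta(\|x\|)$ is smooth and compactly supported, and
$$H(x)=\|x\|^mb+\sum_nt_n^m\psi(x/t_n)(w_n-b).$$
So $H$ is smooth away from $0$, and $\|H^{(j)}(x)\|\le M_j\|x\|^{m-j}$ there for suitable constants $M_j$. The derivatives of order less than $m$ therefore exist, vanish and are continuous at $0$. The derivative of order $m$ is bounded on $X\setminus\{0\}$, so $H^{(m-1)}$ is Lipschitz. □

Contingent epiderivatives were related to scalarized maps in [19,21], using finite dimension or directional compactness. The next result identifies the cones for which stability is enough.

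**Proposition 3.5** *Fix $X$ and $m$. The cone $D$ is faithful if and only if*
$$\langle d^*,ED^mH(x_0,z_0)(u)\rangle=\liminf_{t\to0^+,\,u'\to u}\ \inf_{z\in H(x_0+tu')}\frac{\langle d^*,z-z_0\rangle}{t^m}\tag{4}$$
*whenever $H:X\to2^Z$ is stable of order $m$ at $(x_0,z_0)$, its epiderivative there exists, $u\ne0$ belongs to the domain of the epiderivative, and $d^*\in D^*$.*

*Proof* Put $b:=ED^mH(x_0,z_0)(u)$. The right side of (4) is the infimum of $\liminf_n\langle d^*,w_n\rangle$ over all sequences with
$$t_n\to0^+,\qquad u_n\to u,\qquad z_0+t_n^mw_n\in H(x_0+t_nu_n).$$
These sequences $(w_n)$ are bounded by stability. One of them satisfies $w_n\le b_n$ for some $b_n\to b$, which gives "$\ge$" in (4).

For any of these sequences, if $w_n\le w$ infinitely often, then $(u,w)\in S^m_{\operatorname{epi}H}(x_0,z_0)$, and so $b\le w$. Thus $b\prec(w_n)$, and faithfulness gives "$\le$".

Conversely, let $b\prec(w_n)$. Applying (4) to the map of Lemma 3.3 and a unit vector $u$ gives (1). □

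## 4 Applications to higher-order optimality conditions

Let $S\subseteq X$, $F:X\to2^Y$ and $G:X\to2^Z$, with both domains contained in $S$. We study the problem

$$(\mathrm{SOP})\qquad\operatorname{Min}F(x)\quad\text{s.t.}\quad x\in S,\quad G(x)\cap(-D)\ne\emptyset.$$

Its feasible set is denoted by $A$. Let $x_0\in A$, $y_0\in F(x_0)$ and $z_0\in G(x_0)\cap(-D)$. We write $y_0\in\operatorname{Min}_CF(x_0)$ if $(F(x_0)-y_0)\cap(-C)=\{0\}$.

The pair $(x_0,y_0)$ is a *local strict efficient solution of order $m$* if $y_0\in\operatorname{Min}_CF(x_0)$ and, for some $\alpha>0$,
$$(F(x)+C)\cap B_Y(y_0,\alpha\|x-x_0\|^m)=\emptyset$$
for all $x\in A\setminus\{x_0\}$ near $x_0$. It is a *local weak efficient solution* if $(F(x)-y_0)\cap(-\operatorname{int}C)=\emptyset$ for all $x\in A$ near $x_0$. The first property implies the second.

Consider the following conditions.

(H1) $y_0\in\operatorname{Min}_CF(x_0)$, and $ED^m(F,G)(x_0,(y_0,z_0))$ exists, with domain $\Omega$.

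(H2) $(F,G)$ is stable of order $m$ at $(x_0,(y_0,z_0))$.

(H3) There are $c^*\in C^*\setminus\{0\}$ and $d^*\in D^*$ with $\langle d^*,z_0\rangle=0$ and
$$\langle(c^*,d^*),ED^m(F,G)(x_0,(y_0,z_0))(u)\rangle>0\quad\text{for all }u\in\Omega\setminus\{0\}.\tag{5}$$

For fixed $X,Y,Z,C,D$, we say that *the rule $(\mathrm R_m)$ is valid* if, in every problem (SOP), conditions (H1)–(H3) imply that $(x_0,y_0)$ is a local strict efficient solution of order $m$.

Theorem 4.2 of [3] states that $(\mathrm R_m)$ is valid when $X$, $Y$ and $Z$ are finite-dimensional. Its further assumption, that the epiderivative does not vanish on $\Omega\setminus\{0\}$, follows from (5). A simple semi-infinite problem shows that some restriction on $(Z,D)$ is needed.

**Example 4.1** Let $X=S=Y=\mathbb R$ and $Z=C[0,1]$, with the usual cones and $e=1$. Put
$$F(x):=-\tfrac12|x|^m,\qquad G(x)(s):=\min\{|x|^m,s\}-s.$$
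Every $x$ is feasible, and $x_0=0$ is the strict global maximizer of $F$. The pair $(F,G)$ is stable of order $m$ there.

For $t_n\to0^+$ and $u_n\to u$, the difference quotients of $G$ are $\min\{|u_n|^m,s/t_n^m\}$. They are at most $|u_n|^m$ and tend to $|u|^m$ at every $s>0$. Therefore
$$ED^m(F,G)(0,(0,G(0)))(u)=|u|^m(-\tfrac12,e).$$
Conditions (H1)–(H3) hold with $c^*=1$ and $d^*$ the Dirac measure at $0$. Thus $(\mathrm R_m)$ fails.

For faithful cones the rule is true, and the objective need not be stable.

**Theorem 4.1** *Let $X$ be finite-dimensional and $D$ faithful. Suppose that* (H1) *and* (H3) *hold and that the restriction of $G$ to $\operatorname{dom}F$ is stable of order $m$ at $(x_0,z_0)$. Then $(x_0,y_0)$ is a local strict efficient solution of order $m$ of* (SOP).

*Proof* Otherwise, there are $x_n\in A\setminus\{x_0\}$ and $v_n\to0$ in $Y$ such that
$$t_n:=\|x_n-x_0\|\to0,\qquad y_0+t_n^mv_n\in F(x_n)+C.$$
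Passing to a subsequence, we may assume that $u_n:=(x_n-x_0)/t_n$ converges to a unit vector $u$. Choose $z_n\in G(x_n)\cap(-D)$ and put $w_n:=(z_n-z_0)/t_n^m$. By stability, $(w_n)$ is bounded. By complementarity, $\langle d^*,w_n\rangle\le0$.

Suppose that $w_n\le w$ for infinitely many $n$. For these $n$,
$$(y_0,z_0)+t_n^m(v_n,w)\in(F,G)(x_0+t_nu_n)+C\times D.$$
Hence $(u,(0,w))$ belongs to the epigraph of the epiderivative. A large multiple of $e$ is such a $w$, so $u\in\Omega$.

Let $(a,b)$ be the value of the epiderivative at $u$. We have shown that $a\in-C$ and $b\prec(w_n)$. Faithfulness yields
$$\langle c^*,a\rangle+\langle d^*,b\rangle\le\liminf_n\langle d^*,w_n\rangle\le0,$$
contrary to (5). □

Stability and the existence of the epiderivative do not force compactness of the difference quotients, even in a Hilbert space.

**Example 4.2** Let $Z=\mathbb R\times\ell_2$, $e=(1,0)$ and $D=\{(t,\xi)\mid t\ge\|\xi^-\|\}$, where $\xi^-$ is the negative part of $\xi$. Let $(a_n)$ be the unit vector basis and $w_n:=(1,-a_n)$. On $[-1,1]$, define
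$$H(0):=0,\qquad H(x):=|x|^mw_n\quad\text{if }\tfrac1{n+1}<|x|\le\tfrac1n.$$
Then $H$ is stable of order $m$. Since $w_n\le e$, $w_n\to e$ weakly and $D$ is weakly closed, we have $ED^mH(0,0)(u)=|u|^me$. Yet no sequence of difference quotients in a direction $u\ne0$ converges in norm. The cone $D$ is faithful by Proposition 3.3(i), so Theorem 4.1 allows constraints of the form $G=z_0+H$.

We now construct a counterexample for every cone that is not faithful.

**Theorem 4.2** *Let $X$ be finite-dimensional and suppose that $D$ is not faithful. For every $Y$, $C$ and $m$, there are single-valued maps $F:X\to Y$ and $G:X\to Z$, of class $C^{m-1,1}$ on $X$ and $C^\infty$ on $X\setminus\{0\}$, such that*

(i) (H1)–(H3) *hold at $x_0=0$, with $S=\Omega=X$;*

(ii) *every neighborhood of $0$ contains a point $x\neq0$ with $G(x)\in-\operatorname{int}D$;*

(iii) *$F(x)-F(0)\in-\operatorname{int}C$ for all $x\ne0$.*

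*In particular, $(0,F(0))$ is not a local weak efficient solution of* (SOP).

*Proof* The assertions are unchanged by an equivalent renorming of $X$, so we take $X$ Euclidean. By Proposition 3.1, there is an obstruction $(z,(w_n))$.

For each $n$, the weak\* compact set $\{k\in K\mid w_n(k)\ge0\}$ misses $K_z$, so $z$ is bounded away from $0$ on it. On the rest of $K$ we have $w_n<0\le z$. Hence $t^mw_n<z$ on $K$ for all sufficiently small $t>0$. We can therefore choose $0<t_{n+1}\le t_n/8$ with
$$-z+t_n^mw_n\in-\operatorname{int}D\quad\text{for all }n.\tag{6}$$

Let $H$ be given by Lemma 3.3 with $b=e$. Choose $c\in\operatorname{int}C$, $c^*\in C^*$ with $\langle c^*,c\rangle=1$, and $d^*\in K_z$. Put
$$F(x):=-\tfrac12\|x\|^mc,\qquad G(x):=-z+H(x).$$
These maps have the stated smoothness and are stable of order $m$. Assertion (iii) is clear, and (6) gives (ii).

The difference quotients of $F$ converge to $-\frac12\|u\|^mc$ as $t\to0^+$ and $u'\to u$. Together with Lemma 3.3, this gives
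$$ED^m(F,G)(0,(0,-z))(u)=\|u\|^m(-\tfrac12c,e)\quad\text{for all }u\in X.$$
Finally, $\langle d^*,-z\rangle=0$, and the left side of (5) equals $\frac12\|u\|^m$. This proves (i). □

To complete the classification, we consider the decision space. It is well known that positivity in each direction is insufficient when $X$ is infinite-dimensional, cf. [16]. The next proof checks this for the present rule.

**Theorem 4.3** *Let $X,Y$ be normed spaces, $Z$ a Banach space, $C,D$ ordering cones, and $m\ge1$. The rule $(\mathrm R_m)$ is valid if and only if $X$ is finite-dimensional and $D$ is faithful.*

*Proof* For finite-dimensional $X$, apply Theorems 4.1 and 4.2.

Let $X$ be infinite-dimensional. By Riesz's lemma, there are unit vectors $a_n$ with $\|a_n-a_j\|\ge3/4$ for $n\ne j$. With $c$ and $c^*$ as in the preceding proof, set $S:=X$ and
$$\beta(x):=\sup_n\max\{0,1-8\|nx-a_n\|\},\qquad F(x):=\|x\|^m(1-2\beta(x))c,\qquad G(x):=-e.$$
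The pair $(F,G)$ is stable of order $m$ at $x_0=0$.

Let $t_i\to0^+$ and $u_i\to u\ne0$. Suppose that $\beta(t_iu_i)>0$ along a subsequence. Then $\|n_it_iu_i-a_{n_i}\|<1/8$ for suitable $n_i$. This implies $n_i\to\infty$ and
$$\left\|\frac{u_i}{\|u_i\|}-a_{n_i}\right\|<\frac14,$$
which contradicts the separation of the $a_n$. Thus $\beta(t_iu_i)=0$ eventually. For $u=0$, the difference quotients tend to $0$ by stability.

The epiderivative of $(F,G)$ is therefore $u\mapsto(\|u\|^mc,0)$, and (H1)–(H3) hold with $d^*=0$. But $a_n/n$ is feasible and $F(a_n/n)=-n^{-m}c$. Hence $(0,0)$ is not a local weak efficient solution. □

**Theorem 4.4** *Fix a finite-dimensional space $X$, a normed space $Y$ with an ordering cone $C$, and $m\ge1$. Let $Z$ be a Banach space.*

(i) *The rule $(\mathrm R_m)$ is valid for every ordering cone in $Z$ if and only if $Z$ is reflexive. If $Z$ is not reflexive, every ordering cone has, for each $\varepsilon>0$, an $\varepsilon$-perturbation for which the rule fails.*

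(ii) *If $Z$ is separable, the rule is valid for an ordering cone $D$ if and only if $K$ is the norm-closed convex hull of its weak\* denting points.*

(iii) *If $Z$ is separable, the rule is valid for some normal ordering cone if and only if $Z^*$ is separable. In that case, every ordering cone has, for each $\varepsilon>0$, an $\varepsilon$-perturbation for which the rule is valid.*

(iv) *For $Z=C(T)$ with its positive cone, where $T$ is compact Hausdorff, the rule is valid if and only if every nonempty zero set in $T$ has nonempty interior.*

*Proof* Combine Theorem 4.3 with Propositions 3.2–3.4. □

We finish by comparing these results with the hypotheses used in [3].

**Remark 4.1** (i) In Theorem 4.2 of [3], the finite dimension of $Y$ and the stability of $F$ can be omitted, while the finite dimension of $X$ cannot. Among Banach spaces $Z$, finite dimension can be replaced by reflexivity, and by no weaker assumption on the space alone.

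(ii) The stability of $G$ cannot be omitted from Theorem 4.1. For $X=Y=Z=\mathbb R$ with the usual cones, take $F=0$, $G(x)=|x|^{1/2}-1$ and $x_0=0$. Then $\Omega=\{0\}$, and (H1) and (H3) hold with $d^*=0$. The pair $(0,0)$ is not a local strict efficient solution of any order.

(iii) If the sequence $(w_n)$ in the proof of Theorem 4.1 has a norm cluster point $w$, then Remark 3.1(ii) gives $b\le w$, and faithfulness is not needed. This covers maps $G$ that are $m$th-order directionally compact in the sense of [3, Definition 3.2]. By Taylor's formula, it also covers single-valued maps $G$ that are stable of order $m$ and $m$ times Fréchet differentiable at $x_0$. Consequently, the class $C^{m-1,1}$ in Theorem 4.2 cannot be replaced by $C^m$.

## References

1. Aliprantis, C.D., Tourky, R.: Cones and Duality. American Mathematical Society, Providence (2007)
2. Anh, N.L.H.: Higher-order optimality conditions in set-valued optimization using Studniarski derivatives and applications to duality. Positivity **18**, 449–473 (2014)
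3. Anh, N.L.H.: Higher-order optimality conditions for strict and weak efficient solutions in set-valued optimization. Positivity **20**, 499–514 (2016)
4. Bednarczuk, E.M., Song, W.: Contingent epiderivative and its applications to set-valued optimization. Control Cybern. **27**, 375–386 (1998)
5. Bourgain, J.: Strongly exposed points in weakly compact convex sets in Banach spaces. Proc. Am. Math. Soc. **58**, 197–200 (1976)
6. Deville, R., Godefroy, G., Zizler, V.: Smoothness and Renormings in Banach Spaces. Longman, Harlow (1993)
7. Durea, M.: Remarks on strict efficiency in scalar and vector optimization. J. Glob. Optim. **47**, 13–27 (2010)
8. Flores-Bazán, F., Jiménez, B.: Strict efficiency in set-valued optimization. SIAM J. Control Optim. **48**, 881–908 (2009)
9. Fonf, V.P., Lindenstrauss, J.: Boundaries and generation of convex sets. Isr. J. Math. **136**, 157–172 (2003)
10. Godefroy, G.: Boundaries of a convex set and interpolation sets. Math. Ann. **277**, 173–184 (1987)
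11. Godefroy, G., Kalton, N.J.: The ball topology and its applications. Contemp. Math. **85**, 195–237 (1989)
12. Ha, T.X.D.: Strict efficiency in set optimization studied with the set approach. Preprint, Optimization Online (2024)
13. Jahn, J., Rauh, R.: Contingent epiderivatives and set-valued optimization. Math. Meth. Oper. Res. **46**, 193–211 (1997)
14. James, R.C.: Weak compactness and reflexivity. Isr. J. Math. **2**, 101–119 (1964)
15. Jiménez, B.: Strict efficiency in vector optimization. J. Math. Anal. Appl. **265**, 264–284 (2002)
16. Maurer, H., Zowe, J.: First and second-order necessary and sufficient optimality conditions for infinite-dimensional programming problems. Math. Program. **16**, 98–110 (1979)
17. Namioka, I.: Neighborhoods of extreme points. Isr. J. Math. **5**, 145–152 (1967)
18. Phelps, R.R.: Convex Functions, Monotone Operators and Differentiability, 2nd edn. Springer, Berlin (1993)
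19. Rodríguez-Marín, L., Sama, M.: Variational characterization of the contingent epiderivative. J. Math. Anal. Appl. **335**, 1374–1382 (2007)
20. Rodríguez-Marín, L., Sama, M.: $\tau^w$-contingent epiderivatives in reflexive spaces. Nonlinear Anal. **68**, 3780–3788 (2008)
21. Sama, M.: The role of directional compactness in the existence and computation of contingent epiderivatives. J. Math. Anal. Appl. **372**, 262–272 (2010)
22. Simons, S.: A convergence theorem with boundary. Pac. J. Math. **40**, 703–708 (1972)
23. Studniarski, M.: Necessary and sufficient conditions for isolated local minima of nonsmooth functions. SIAM J. Control Optim. **24**, 1044–1049 (1986)
24. Tang, T., Yu, G.: Higher-order optimality conditions with separated derivatives and sensitivity analysis for set-valued optimization. RAIRO Oper. Res. **58**, 3049–3067 (2024)
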